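# Recovery from Missing Data by Linear Programming: A Sound and Complete Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shpitser, Mohan and Pearl gave an algorithm, **MID**, for recovering a joint distribution from data missing not at random, and proved it sound. **MID** and its successors fail on some recoverable models. We give a numerical algorithm that is sound for every missingness graph, and complete for every such graph when the joint distribution is unrestricted. Given a lower bound on response probabilities and a finite table of observed frequencies, it solves two linear programs and returns the joint distribution with a certified error bound. For a fixed graph it runs in time polynomial in the size of the table and the inverse accuracy of the input, although fitting the model is NP-hard. For every graph, its worst-case error is optimal up to a factor that does not depend on the state spaces. For every recoverable graph, this error tends to zero as the input becomes exact. The proof uses secret sharing to turn each solution of the linear program into two genuine missingness models. It also gives a necessary and sufficient condition for recoverability that makes no reference to state spaces.

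## 1 INTRODUCTION

A missingness graph [8] states which variables may influence whether each value is recorded. The joint distribution of the underlying variables, called the *target*, is recoverable if these assumptions and the observed data determine it. Shpitser, Mohan and Pearl [14] proposed the algorithm **MID** for graphs in which missingness indicators may influence one another. Their main theorem says that **MID** is sound, and they asked whether it is complete.

Bhattacharya et al. [2] showed that it is not, and gave a more general procedure. Nabi et al. [10] showed that this procedure is incomplete as well. The most recent algorithm, due to Guo and Nabi [5], treats the model in which the graph constrains the missingness mechanism and the target is unrestricted. A complete characterization of target recoverability is described as open in [7].

These algorithms search for a formula. An alternative is to search numerically over all models that fit the data, as in polynomial programming [4]. That approach gives sharp answers, but the search is nonconvex, and even finding one model that fits is NP-hard.

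In this paper we show that, for unrestricted targets, neither a formula nor a fitted model is needed. We replace the unknown response probabilities by random ones, and require only that their distributions be locally consistent. This yields a linear program. Its solutions need not correspond to models on the given state spaces. However, a solution that gives the wrong target can always be converted into a counterexample to recoverability on *other* state spaces, for the *same* graph. The relaxation therefore loses nothing on recoverable graphs. The resulting algorithm, **LPID**, adds completeness and an optimal error bound to the soundness guarantee of [14], and runs in polynomial time for each graph.

Sections 2 and 3 fix notation and define the model. Section 4 defines recoverability and a quantitative version of it, and reviews earlier work. Section 5 presents **LPID** and proves the main theorem. Section 6 gives a three-variable graph on which **LPID** succeeds and the earlier symbolic algorithms fail. Section 7 treats nonrecoverability, and Section 8 discusses the scope of the results.

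## 2 PRELIMINARIES

We write $\mathfrak X_{\mathbf A}$ for the state space of a set of variables $\mathbf A$. State spaces are standard Borel spaces, and $\mathfrak X_\emptyset$ is a single point. The algorithm itself takes inputs on finite state spaces.

The norm $\|\cdot\|$ is the total variation norm of a signed measure, which for a finite table is the sum of the absolute values of its entries. Applying a Markov kernel does not increase this norm. In particular, neither does marginalizing or taking the image under a map. We write $f\nu$ for the measure with density $f$ with respect to $\nu$.

## 3 MISSINGNESS GRAPHS AND MISSINGNESS MODELS

The substantive variables are $\mathbf X=\mathbf O\cup\mathbf M$, where $\mathbf O$ is always observed and $\mathbf M=\{X_1,\dots,X_n\}$, with $n\ge1$. Each $X_k$ has an indicator $R_k$. As in [14], $R_k=0$ means that $X_k$ is observed. Under a *pattern* $r\in\{0,1\}^n$ we observe $\mathbf O(r)=\mathbf O\cup\{X_k:r_k=0\}$. We write $x_r$ for the restriction of $x\in\mathfrak X_{\mathbf X}$ to $\mathbf O(r)$, and $[\nu]_r$ for the marginal of a measure $\nu$ on these variables.

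A *missingness graph* $\mathcal G$ is a DAG on the substantive variables and indicators, with no edge from an indicator to a substantive variable. We leave proxies implicit. Let $\mathbf P_k$ be the set of substantive parents of $R_k$, and $\mathbf Q_k$ its set of indicator parents.

A *table* for $R_k$ is a vector $t_k=(t_k(c))_{c\in\{0,1\}^{\mathbf Q_k}}$, where $t_k(c)$ is the probability of $R_k=0$ given $\mathbf Q_k=c$. The list $t=(t_1,\dots,t_n)$ has $d=\sum_k2^{|\mathbf Q_k|}$ entries. We fix a closed box $\Theta=\prod_k\Theta_k\subseteq[0,1]^d$ of allowed lists, with rational endpoints. Our only positivity assumption is that

$$t_k(\mathbf 0)\ge\delta\quad\text{for all }t\in\Theta\text{ and all }k,$$

for a rational $\delta\in(0,1/2]$. The choice $\Theta=[\delta,1]^d$ corresponds to the assumption in [5]. The choice $[\delta,1-\delta]^d$ makes every pattern possible. Monotone dropout is obtained by fixing suitable entries at $0$. All general results below hold for every such $\Theta$.

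Define the pattern probabilities, their odds against the complete pattern, and the complete-case weight by

$$\pi_r(t)=\prod_k t_k(r_{\mathbf Q_k})^{1-r_k}\bigl(1-t_k(r_{\mathbf Q_k})\bigr)^{r_k},\qquad h_r=\frac{\pi_r}{\pi_{\mathbf 0}},\qquad W=\sum_rh_r=\frac1{\pi_{\mathbf 0}}.$$

Put $B=\delta^{-n}\ge2$ and $L=3nB/\delta$. On $\Theta$ we have

$$1\le W\le B,\qquad \sum_r|h_r(s)-h_r(t)|\le L\|s-t\|_\infty. \tag{1}$$

To see the second bound, change one table at a time. This gives $\sum_r|\pi_r(s)-\pi_r(t)|\le2n\|s-t\|_\infty$ and $|W(s)-W(t)|\le(nB/\delta)\|s-t\|_\infty$. Now use $h_r=\pi_rW$.

**Definition 1 (missingness model)** *An element of the model consists of state spaces for the variables in $\mathbf X$, an arbitrary probability distribution $p$ on $\mathfrak X_{\mathbf X}$, and measurable maps $\theta_k:\mathfrak X_{\mathbf P_k}\to\Theta_k$. Write $\theta(x)=(\theta_k(x_{\mathbf P_k}))_k$. The target is $p$. The manifest distribution is $q=(q_r)_r$, where $q_r=[\pi_r(\theta)p]_r$.*

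This is the usual model of $\mathcal G$ when the substantive variables are pairwise adjacent, and it contains the usual model otherwise. We put $\|q-q'\|=\sum_r\|q_r-q'_r\|$. The definition gives

$$p=W(\theta)\,q_{\mathbf 0},\qquad q_r=[h_r(\theta)\,q_{\mathbf 0}]_r. \tag{2}$$

We call the table of $R_k$ *visible* in pattern $r$ if $\mathbf P_k\subseteq\mathbf O(r)$. Let $t^r$ be the sublist of $t$ consisting of the visible tables. Then $\theta^r(x)$ depends only on $x_r$.

## 4 RECOVERABILITY

**Definition 2** *The graph $\mathcal G$, with the box $\Theta$, is* recoverable *if any two elements with the same state spaces and the same manifest distribution have the same target.*

From now on we assume that every $\mathbf P_k$ is nonempty. If this fails, we add to $\mathbf O$ a stratum variable $C$ that is a parent of every indicator. It may be constant in the data at hand. This does not change recoverability. Indeed, two elements of the enlarged model with the same manifest have the same law of $C$. Given almost any value of $C$, they are elements of the original model with the same manifest. The converse follows by taking $C$ constant. Quantitative statements below refer to the graph after this addition.

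To measure how accurately the target can be recovered, we use a modulus of continuity in the sense of Donoho and Liu [3]:

$$\omega(\varepsilon)=\sup\bigl\{\|p-p'\|:\ \|q-q'\|\le\varepsilon\bigr\}.$$

The supremum is over all pairs of elements on common *finite* state spaces, of any size.

**Lemma 1** *The function $\omega$ is nondecreasing, and has the following properties.*

1. *$\omega(\varepsilon)\ge\varepsilon$ for $0\le\varepsilon\le1$.*
2. *$\omega(a\varepsilon)\le a\,\omega(\varepsilon)$ for $a\ge1$.*
3. *Any procedure that estimates $p$ from a table within $\varepsilon$ of $q$ has worst-case error at least $\omega(\varepsilon)/2$.*
4. *For $\varepsilon>0$, the supremum is unchanged if the targets must be strictly positive.*

*Proof:* For (1), use the same constant $\theta$ with two targets at distance $\varepsilon$.

For (2), take two elements with manifest distance at most $a\varepsilon$. Add a new symbol $*$ to every state space. In both elements, let $\theta_k$ equal the same fixed table whenever one of its arguments is $*$. Mix both targets with the point mass at $(*,\dots,*)$, giving that point weight $1-1/a$. Since every $\mathbf P_k$ is nonempty, the two mechanisms agree at this point. The manifest and target distances are therefore both divided by $a$.

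For (3), if $\|q-q'\|\le\varepsilon$ then the input $q$ is admissible for both elements. Any output is at distance at least $\|p-p'\|/2$ from one of the two targets.

For (4), take a pair with manifest distance at most $\varepsilon'<\varepsilon$, and mix both targets with an arbitrarily small amount of the uniform distribution. This shows that the restricted supremum is at least $\omega(\varepsilon')\ge(\varepsilon'/\varepsilon)\omega(\varepsilon)$. Let $\varepsilon'\uparrow\varepsilon$. □

### 4.1 KNOWN RESULTS FOR MISSINGNESS GRAPHS

Mohan, Pearl and Tian [8] characterized recoverability when no two indicators are adjacent. **MID** [14] allows adjacent indicators. It calls a subroutine **DIR** to recover each entry $\theta_k(\mathbf 0)$, and then applies the first identity in (2). The procedures of [2, 5] recover these entries through more general arrangements of interventions on indicators, and [15] searches over derivations.

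Nabi et al. [10] characterized recoverability of the joint law of variables *and* indicators. The condition is that there be no edge $X_k\to R_k$ and no *colluder* $X_j\to R_k\leftarrow R_j$. The target alone can be recoverable in the presence of colluders. Sufficient conditions for its nonrecoverability appear in [7, 9].

Linear programs have long been used to bound causal effects [1]. Zeitler and Silva [16] obtain outer bounds from locally consistent marginals, and the polynomial programs of [4] give sharp bounds in discrete problems, including missing data problems. Our relaxation is also based on local consistency. The new point is that it is tight on every recoverable graph.

### 4.2 FITTING THE MODEL IS HARD

On a recoverable graph one could try to find any element that fits the data and report its target. The next result shows why we avoid this route.

**Proposition 1** *Let $\Theta=[\delta,1-\delta]^d$ with $\delta<1/2$. There is a fixed recoverable graph for which, unless $\mathrm P=\mathrm{NP}$, no algorithm can take a manifest $q$ and find an element with $\|q'-q\|\le\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

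*Proof:* Let $\mathbf O=\{U,V\}$ and $n=3$. The parents of $R_1,R_2,R_3$ are $\{U\}$, $\{R_1,X_1,U\}$ and $\{R_1,X_1,V\}$, respectively. Each $\theta_k(\mathbf 0)$ is a conditional probability in the manifest, so the graph is recoverable.

Given a 3-colorable graph $H$, let $E$ contain the pair $(a,a)$ for each vertex and a pair $(a,b)$ for each edge. Let $(U,V)$ be uniform on $E$, let $X_1$ be an independent uniform color, and let $X_2,X_3$ be constant. Let $R_1$ be a fair coin, and let $R_2,R_3$ be fair coins when $R_1=0$. When $R_1=1$, write their response probabilities as $\delta+(1-2\delta)f(X_1,U)$ and $\delta+(1-2\delta)g(X_1,V)$, with $f,g\in[0,1]$.

If $f(j,a)=g(j,a)$ indicates that $a$ has color $j$ in a proper coloring, then

$$\mathbb E[f\mid U,V]=\mathbb E[g\mid U,V]=\tfrac13,\qquad \mathbb E[fg\mid U,V]=\tfrac13\,\mathbf 1\{U=V\}.$$

These three moments are in affine bijection with the law of $(R_2,R_3)$ given $U,V$ and $R_1=1$. So $q$ can be written down without knowing a coloring.

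Suppose $\|q'-q\|\le\eta/|E|$, where $\eta$ is a small constant depending on $\delta$. Given any pair in $E$, the two conditional manifests are within $O(\eta)$. Since $R_1$ is independent of $X_1$ given $(U,V)$, the conditional law of $X_1$ in the fitted element is within $O(\eta)$ of uniform. Its three moments are also within $O(\eta)$ of those above.

Give each vertex $a$ a color $j$ that maximizes $f'(j,a)g'(j,a)$. For small $\eta$ this product is at least $1/4$, and hence so is each factor. A monochromatic edge $(a,b)$ would then give $\mathbb E'[f'g'\mid a,b]\ge1/64$, whereas this moment is $O(\eta)$. We have found a proper 3-coloring of $H$, which is an NP-hard task. □

## 5 A COMPLETE RECOVERABILITY ALGORITHM

The input is a rational $\varepsilon\in(0,1]$ and a nonnegative rational table $\hat q$ on finite state spaces. We assume $\|\hat q-q\|\le\varepsilon$, where $q$ is the manifest of an unknown element $(p,\theta)$. If $q$ is known exactly, $\varepsilon$ may be chosen freely.

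Choose a product grid $T\subseteq\Theta$ and a coordinatewise rounding $t\mapsto\bar t\in T$ with $\|t-\bar t\|_\infty\le\varepsilon/L$. We may take $|T|\le(1+L/\varepsilon)^d$. The unknown in the linear program is a kernel $\kappa(t\mid x)$, which assigns a probability distribution on $T$ to each $x\in\mathfrak X_{\mathbf X}$.

**Definition 3** *A kernel $\kappa$ is* local *if, for every pattern $r$, the distribution of $t^r$ under $\kappa(\cdot\mid x)$ depends only on $x_r$. We denote this distribution by $\kappa_r(u\mid x_r)$.*

Locality is a system of linear equations. It is a no-signalling condition in the sense of [11], and resembles the consistency constraints of Sherali and Adams [13].

We require the second identity in (2) to hold approximately *for each value of the visible tables*. The total violation is

$$\operatorname{Res}(\kappa,q)=\sum_{r,y,u}\Bigl|\,q_r(y)\,\kappa_r(u\mid y)-\sum_{x:\,x_r=y}\ \sum_{t:\,t^r=u}q_{\mathbf 0}(x)\,\kappa(t\mid x)\,h_r(t)\Bigr|. \tag{3}$$

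For a table $f$ on $\mathfrak X_{\mathbf X}$, also define

$$\operatorname{Dist}(\kappa,f)=\sum_{x,t}\kappa(t\mid x)\,\bigl|\hat q_{\mathbf 0}(x)W(t)-f(x)\bigr|.$$

For fixed $f$ this is linear in $\kappa$. The triangle inequality gives

$$\|f-g\|\le\operatorname{Dist}(\kappa,f)+\operatorname{Dist}(\kappa,g),\qquad \operatorname{Dist}(\kappa,f)\le\operatorname{Dist}(\kappa,g)+\|f-g\|. \tag{4}$$

> **Algorithm 1** $\;$ **LPID**$(\mathcal G,\Theta,\hat q,\varepsilon)$
>
> 1. Let $\mathcal K$ be the polytope of local kernels with $\operatorname{Res}(\kappa,\hat q)\le(B+2)\varepsilon$.
> 2. Find any $\hat\kappa\in\mathcal K$. If there is none, return "model refuted."
> 3. Set $\hat p(x)=\hat q_{\mathbf 0}(x)\sum_t\hat\kappa(t\mid x)W(t)$.
> 4. Set $\rho=(B+1)\varepsilon+\max_{\kappa\in\mathcal K}\operatorname{Dist}(\kappa,\hat p)$.
> 5. Return the estimate $\hat p$ and the error bound $\rho$.

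With one auxiliary variable for each absolute value in (3), steps 2 and 4 are linear programs.

### 5.1 SOUNDNESS

We first check that the constraints tolerate the input error, and then that the rounded true mechanism is feasible.

**Lemma 2** *For every local $\kappa$, $\;|\operatorname{Res}(\kappa,\hat q)-\operatorname{Res}(\kappa,q)|\le(B+1)\varepsilon$.*

*Proof:* Replacing $q$ by $\hat q$ changes the first terms in (3) by at most $\varepsilon$ in total. It changes the second terms by at most $B\varepsilon$, since $\sum_rh_r\le B$. □

**Lemma 3** *The polytope $\mathcal K$ is nonempty, and $\|\hat p-p\|\le\rho$.*

*Proof:* Let $\kappa^*(\cdot\mid x)$ be the point mass at $\bar\theta(x)$. It is local because rounding acts coordinatewise. By (1) and (2),

$$\operatorname{Res}(\kappa^*,q)\le\sum_xq_{\mathbf 0}(x)\sum_r\bigl|h_r(\theta(x))-h_r(\bar\theta(x))\bigr|\le\varepsilon.$$

So $\kappa^*\in\mathcal K$ by Lemma 2. Moreover,

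$$\operatorname{Dist}(\kappa^*,p)=\|W(\bar\theta)\hat q_{\mathbf 0}-W(\theta)q_{\mathbf 0}\|\le(B+1)\varepsilon.$$

The first inequality in (4), applied with $\kappa^*$, gives the claim. □

### 5.2 COMPLETENESS

We must now control *every* point of $\mathcal K$. To do so, we describe a pair of elements by the joint distribution of their tables.

A *pair measure* is a finite nonnegative Borel measure $\mu$ on $\Theta\times\Theta$. Let $\Delta_r\mu$ be the image of the signed measure $(h_r(s)-h_r(t))\,\mu(ds,dt)$ under the map $(s,t)\mapsto(s^r,t^r)$. The *imbalance* and the *gap* of $\mu$ are

$$I(\mu)=\sum_r\|\Delta_r\mu\|,\qquad \Gamma(\mu)=\int|W(s)-W(t)|\,d\mu.$$

The next lemma is the central step. It uses additive secret sharing, a standard cryptographic construction (see [6]).

**Lemma 4** *Let $\mu$ be a pair measure with $\int W(s)\,d\mu=1$. There are two elements on common state spaces with*

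$$\|q-q'\|\le2I(\mu),\qquad\|p-p'\|\ge\Gamma(\mu)-I(\mu).$$

*If $\mu$ has finite support, the state spaces can be taken finite, and so*

$$\Gamma(\mu)\le\omega(2I(\mu))+I(\mu). \tag{5}$$

*Proof:* For each $k$, encode the possible values of $(s_k,t_k)$ injectively in a compact abelian group. If $\mu$ has finite support, use a finite cyclic group. Otherwise use the natural embedding in a power of $\mathbb R/2\mathbb Z$.

Given $(s,t)$, and independently for each $k$, draw shares $(Z_{k,A})_{A\in\mathbf P_k}$ uniformly among the tuples whose sum is the code of $(s_k,t_k)$. The full tuple determines $(s_k,t_k)$. Any proper subtuple consists of independent uniform group elements, whatever the value of $(s_k,t_k)$.

Let the value of each substantive variable $A$ be its list of shares $(Z_{k,A})_{k:\,A\in\mathbf P_k}$. Let $\nu$ be the finite measure on $\mathfrak X_{\mathbf X}$ obtained from $\mu$ in this way. Define $(\theta_k,\theta'_k)(x_{\mathbf P_k})$ by adding the shares with index $k$ and decoding the sum. Use a fixed pair of tables if the sum is not a code. Then $(\theta,\theta')$ has distribution $\mu$ under $\nu$.

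Put $z=\int W(t)\,d\mu>0$, and define the targets

$$p=W(\theta)\,\nu,\qquad p'=W(\theta')\,\nu/z.$$

Both are probability distributions. The manifests of $(p,\theta)$ and $(p',\theta')$ satisfy

$$q_r-zq'_r=\bigl[(h_r(\theta)-h_r(\theta'))\,\nu\bigr]_r.$$

The variables in $\mathbf O(r)$ hold all the shares of each visible table, and a proper subtuple of the shares of each other table. Hence their conditional distribution given $(s,t)$ depends only on $(s^r,t^r)$. It follows that $q_r-zq'_r$ is the image of $\Delta_r\mu$ under a Markov kernel, so $\|q-zq'\|\le I(\mu)$.

Comparing total masses gives $|1-z|\le I(\mu)$, and thus $\|q-q'\|\le2I(\mu)$. Finally, $\|p-zp'\|=\Gamma(\mu)$, so $\|p-p'\|\ge\Gamma(\mu)-I(\mu)$. □

A feasible kernel, coupled with the true mechanism, gives a pair measure of small imbalance.

**Lemma 5** *Every $\kappa\in\mathcal K$ satisfies $\operatorname{Dist}(\kappa,p)\le\omega\bigl((4B+6)\varepsilon\bigr)+(3B+3)\varepsilon$.*

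*Proof:* Let $\mu$ be the image of the measure $q_{\mathbf 0}(x)\kappa(t\mid x)$ under $(x,t)\mapsto(\theta(x),t)$. It has finite support, and $\int W(s)\,d\mu=1$ by (2).

Since $\theta^r(x)$ depends only on $x_r$, the measure $\Delta_r\mu$ is the image under $(y,u)\mapsto(\theta^r(y),u)$ of the signed table

$$D_r(y,u)=\sum_{x:\,x_r=y}\ \sum_{t:\,t^r=u}q_{\mathbf 0}(x)\,\kappa(t\mid x)\,\bigl(h_r(\theta(x))-h_r(t)\bigr).$$

By locality and (2), the part of this sum that involves $h_r(\theta(x))$ equals

$$\kappa_r(u\mid y)\sum_{x:\,x_r=y}q_{\mathbf 0}(x)h_r(\theta(x))=\kappa_r(u\mid y)\,q_r(y).$$

So $D_r(y,u)$ is exactly the expression inside the absolute value in (3). By Lemma 2,

$$I(\mu)\le\operatorname{Res}(\kappa,q)\le(2B+3)\varepsilon.$$

Also $\operatorname{Dist}(\kappa,p)\le\Gamma(\mu)+B\varepsilon$, by (2) and the bound $W\le B$. The claim follows from (5). □

It remains to show that recoverability forces $\omega(\varepsilon)\to0$. This is not automatic, since $\omega$ ranges over state spaces of unbounded size. The next two lemmas move the question to the fixed compact set $\Theta\times\Theta$.

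**Lemma 6** *Let two elements on arbitrary common state spaces satisfy $\|q-q'\|\le\varepsilon$. There is a pair measure $\mu$ of mass at most $1$ with $I(\mu)\le(B+1)\varepsilon$ and $\Gamma(\mu)\ge\|p-p'\|-B\varepsilon$.*

*Proof:* Let $\mu$ be the image of $q_{\mathbf 0}$ under $(\theta,\theta')$. Since $(\theta^r,\theta'^r)$ is a function of $x_r$, the measure $\Delta_r\mu$ is an image of

$$\bigl[(h_r(\theta)-h_r(\theta'))q_{\mathbf 0}\bigr]_r=q_r-q'_r+\bigl[h_r(\theta')(q'_{\mathbf 0}-q_{\mathbf 0})\bigr]_r.$$

Summing norms over $r$ bounds $I(\mu)$. The bound on $\Gamma(\mu)$ follows from

$$p-p'=(W(\theta)-W(\theta'))q_{\mathbf 0}+W(\theta')(q_{\mathbf 0}-q'_{\mathbf 0}).\qquad\square$$

**Lemma 7** *Let $\mu$ be a pair measure of mass at most $1$.*

1. *If $\bar\mu$ is its image under rounding to the grid for $\varepsilon$, then $I(\bar\mu)\le I(\mu)+2\varepsilon$ and $\Gamma(\bar\mu)\ge\Gamma(\mu)-2\varepsilon$.*
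2. *If $\mu$ has finite support, then $\Gamma(\mu)\le B\,\omega(2I(\mu))+I(\mu)$.*

*Proof:* By (1), rounding changes the integrands $h_r(s)-h_r(t)$ by at most $2\varepsilon$, summed over $r$. The rounded visible tables are functions of the original visible tables. These two facts give the first claim.

For the second, assume $\mu\ne0$ and put $m=\int W(s)\,d\mu\in(0,B]$. Applying (5) to $\mu/m$ gives $\Gamma(\mu)\le m\,\omega(2I(\mu)/m)+I(\mu)$. By Lemma 1, the first term is at most $B\,\omega(2I(\mu)/B)\le B\,\omega(2I(\mu))$. □

**Theorem 1** *The following are equivalent.*

*(a) $\mathcal G$ is recoverable.*

*(b) Every pair measure with $I(\mu)=0$ has $\Gamma(\mu)=0$.*

*(c) For every $\eta>0$ there are polynomials $g_r$ such that, on $\Theta\times\Theta$,*

$$|W(s)-W(t)|\le\eta+\sum_rg_r(s^r,t^r)\bigl(h_r(s)-h_r(t)\bigr). \tag{6}$$

*(d) $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.*

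*Proof:* (a) ⇒ (b). Suppose $I(\mu)=0<\Gamma(\mu)$. After rescaling $\mu$, Lemma 4 gives two elements with equal manifests and different targets.

(b) ⇒ (c). Put $\phi(s,t)=|W(s)-W(t)|$. Let $\mathcal U\subseteq C(\Theta\times\Theta)$ be the linear space of all sums of the form appearing in (6). If (c) fails for $\eta$, then $\phi+\mathcal U$ is disjoint from the open convex set $\mathcal A=\{f:\max f<\eta\}$. The Hahn–Banach and Riesz theorems give a nonzero signed measure $\mu$ with

$$\int f\,d\mu\le\int(\phi+u)\,d\mu\qquad\text{for all }f\in\mathcal A,\ u\in\mathcal U.$$

Since $\mathcal U$ is a linear space, $\mu$ annihilates it. Since $\mathcal A$ is closed under subtracting nonnegative functions, $\mu$ is nonnegative. Polynomials are dense in the continuous functions of $(s^r,t^r)$, so every $\Delta_r\mu$ vanishes. Taking $f=\eta/2$ gives $\Gamma(\mu)>0$, which contradicts (b).

(c) ⇒ (a) and (d). Take two elements with $\|q-q'\|\le\varepsilon$, and integrate (6) against the measure from Lemma 6. With $C_\eta=\max_r\sup|g_r|$, we obtain

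$$\|p-p'\|\le\eta+\bigl(C_\eta(B+1)+B\bigr)\varepsilon.$$

This holds on all state spaces and for all $\eta>0$, which gives both statements.

(d) ⇒ (b). Let $I(\mu)=0$, and rescale $\mu$ to have mass at most $1$. Lemma 7 gives $\Gamma(\mu)\le B\,\omega(4\varepsilon)+4\varepsilon$ for every $\varepsilon\in(0,1]$. Let $\varepsilon\to0$. □

We can now prove the main result.

**Theorem 2** *Fix $\mathcal G$ and $\Theta$. **LPID** runs in time polynomial in $|\mathfrak X_{\mathbf X}|$, $1/\varepsilon$ and the bit length of its input. Whenever $\|\hat q-q\|\le\varepsilon$, its output satisfies*

$$\|\hat p-p\|\ \le\ \rho\ \le\ 25B\,\omega(\varepsilon).$$

*In particular, **LPID** has the following properties.*

1. ***Soundness.*** *The reported error bound is valid for every graph.*
2. ***Completeness.*** *If $\mathcal G$ is recoverable, then $\rho\to0$ as $\varepsilon\to0$, uniformly over all finite state spaces and all elements. If $\mathcal G$ is not recoverable, no procedure has worst-case error tending to zero.*
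3. ***Optimality.*** *For every graph and every $\varepsilon\in(0,1]$, its worst-case error is at most $50B$ times that of any procedure, regardless of running time.*

*Proof:* The two linear programs have $O(2^n|\mathfrak X_{\mathbf X}||T|)$ variables and constraints, with rational coefficients of polynomial length. This gives the running time. The first inequality is Lemma 3.

Let $D$ be the bound in Lemma 5. The definition of $\hat p$ gives $\|\hat p-p\|\le\operatorname{Dist}(\hat\kappa,p)\le D$. By (4), every $\kappa\in\mathcal K$ then satisfies $\operatorname{Dist}(\kappa,\hat p)\le2D$. Using Lemma 1 and $B\ge2$,

$$\rho\le2\,\omega\bigl((4B+6)\varepsilon\bigr)+(7B+7)\varepsilon\le(15B+19)\,\omega(\varepsilon)\le25B\,\omega(\varepsilon).$$

Completeness follows from Theorem 1 and Lemma 1(3). Optimality follows from Lemma 1(3). □

**MID** can also exploit independences among the substantive variables, and **LPID** can inherit this ability. Suppose the target is strictly positive and Markov relative to $\mathcal G$, every pattern has positive probability, and $\hat q=q$. By the proof of Theorem 4 in [14], any expression that **DIR** returns for $R_k$ equals $\theta_k(\mathbf 0)$. For each such $k$, add the constraint that $\kappa(t\mid x)=0$ unless $t_k(\mathbf 0)$ is the rounding of this value at $x$.

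The kernel $\kappa^*$ remains feasible, so the bounds of Theorem 2 still hold. If **MID** succeeds, then $W(t)=W(\bar\theta(x))$ on the support of every feasible kernel, so $\rho=(B+1)\varepsilon$. This version of **LPID** therefore converges to the target whenever **MID** succeeds, as well as on every graph that is recoverable in the sense of Definition 2.

## 6 A RECOVERABLE EXAMPLE BEYOND EARLIER ALGORITHMS

Take three missing variables with an unrestricted target, and the edges

$$X_3\to R_1,\qquad X_1\to R_2\leftarrow R_1,\qquad X_2\to R_3\leftarrow R_2.$$

Let $\Theta=[\delta,1-\delta]^5$ with $\delta<1/2$. Denote the response probabilities of the three indicators by $a(x_3)$, $b_j(x_1)$ and $c_j(x_2)$, where $j$ is the value of the indicator parent.

We first show that this graph is recoverable and that $\omega(\varepsilon)=O(\varepsilon)$, with constants depending only on $\delta$. Put $\lambda=ap$ and $u=(1-a)/a$. Then $p=(1+u)\lambda$ and $q_{000}=b_0c_0\lambda$. Consider two elements with $\|q-q'\|\le\varepsilon$.

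Let $m=\Pr(X_1\in\cdot\,,R_1=0)$. Both $m$ and $b_0m$ are obtained from $q$ by summation, so $\int|b_0-b_0'|\,dm\le2\varepsilon$. The same argument applies to $c_0$, using $\Pr(X_2\in\cdot\,,R_2=0)$. These two measures dominate the corresponding marginals of $q_{000}$. Hence

$$\|\lambda-\lambda'\|+\int\bigl(|b_0-b_0'|+|c_0-c_0'|\bigr)\,d\lambda=O(\varepsilon).$$

The patterns $010$, $100$ and $110$ give marginals of $(1-b_0)c_1\lambda$, $\;ub_1c_0\lambda$ and $u(1-b_1)c_1\lambda$. We can absorb the factors $1-b_0$ and $c_0$ into test functions. For bounded $\varphi,\psi,\chi$, each of the following integrals is therefore $O(\varepsilon)$:

$$\int\varphi(x_1,x_3)(c_1-c_1')\,d\lambda,\qquad \int\psi(x_2,x_3)(ub_1-u'b_1')\,d\lambda,$$

$$\int\chi(x_3)\bigl(u(1-b_1)c_1-u'(1-b_1')c_1'\bigr)\,d\lambda.$$

Choose $\chi=\operatorname{sign}(u-u')$, $\;\psi=\chi c_1$ and $\varphi=-\chi u'(1-b_1')$. The three integrands add up to $c_1|u-u'|$. Since $c_1\ge\delta$, we get $\|p-p'\|=O(\varepsilon)$. By Theorem 2, **LPID** recovers the target with certified error $O(\varepsilon)$.

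We next show that no differentiable formula recovers this target. Let each $X_i\in\{-1,1\}$. Let $q^\circ$ be the manifest when $p$ is uniform and all response probabilities are $1/2$. Suppose $F$ is differentiable at $q^\circ$, and $F(q)=\mathbb E_p[X_3]$ for all elements with manifest near $q^\circ$. Write its gradient as $g=(g_r(x_r))_r$. Adding a constant to $g$ does not affect derivatives along probability distributions, so we may assume that $g$ has mean zero under $q^\circ$.

Set $b_1=\frac12+\alpha x_1$ and $c_1=\frac12+\beta x_2$, with $\alpha,\beta$ small. Under uniform $p$ the manifest is still $q^\circ$. Differentiating with respect to $p$, and using the normalization of $g$, gives

$$\sum_rg_r(x_r)\,\pi_r(\theta(x))=x_3\qquad\text{for all }x\text{ and all small }\alpha,\beta.$$

The coefficient of $\alpha\beta$ gives $g_{110}=g_{111}$. This common value is a constant $K$, because nothing is observed in pattern $111$. The coefficient of $\alpha$ then gives $(g_{100}+g_{101})/2=K$. So at $\alpha=\beta=0$,

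$$\mathbb E[g\mid x,R_1=1]=K,\qquad \mathbb E[g\mid x,R_1=0]=2x_3-K.$$

Now keep $p$ uniform and set $a=\frac12+\gamma x_3$. The target does not change, yet the derivative of $F(q)$ at $\gamma=0$ is $\mathbb E[X_3(2X_3-2K)]=2$. This is a contradiction.

The methods of [2, 5, 10, 14, 15] return expressions built from sums, products and ratios of probabilities, and such expressions are differentiable at $q^\circ$. None of these methods can therefore succeed on this graph.

## 7 NONRECOVERABILITY

It was suggested in [14] that nonrecoverability might be characterized by collecting problematic structures and building a counterexample for each. For unrestricted targets, Theorem 1 supplies a single construction. A graph is nonrecoverable exactly when some pair measure has zero imbalance and positive gap, and Lemma 4 converts that measure into a counterexample. On recoverable graphs, the polynomial inequalities (6) certify that no such measure exists.

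As an illustration, consider the criss-cross graph $X_2\to R_1\to R_2\leftarrow X_1$, which is known to be nonrecoverable [9]. Use the range $[\delta,1-\delta]$ and the notation of Section 6 for the first two indicators. Choose lists $s,t$ with the same $b_0$ and the same product $ub_1$, but with different $u$. Then $h_r(s)=h_r(t)$ for every pattern except $11$, and $W(s)\ne W(t)$. No table is visible in pattern $11$. So equal masses at $(s,t)$ and $(t,s)$ give zero imbalance and positive gap.

The attainable accuracy can also be computed before any data are collected. Using the grid $T$ for $\varepsilon$, define

$$\Lambda(\varepsilon)=(B+2)\varepsilon+\max\bigl\{\Gamma(\mu):\ \mu\ge0\text{ on }T\times T,\ \ \|\mu\|\le1,\ \ I(\mu)\le(B+3)\varepsilon\bigr\}.$$

This is a finite linear program that depends only on $\mathcal G$, $\Theta$ and $\varepsilon$.

**Corollary 1** *For $0<\varepsilon\le1$, $\;\omega(\varepsilon)\le\Lambda(\varepsilon)\le8B^2\omega(\varepsilon)$. In particular, $\mathcal G$ is recoverable if and only if $\Lambda(\varepsilon)\to0$ as $\varepsilon\to0$.*

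*Proof:* Take two elements with manifest distance at most $\varepsilon$. Lemmas 6 and 7(1) give a feasible measure with gap at least $\|p-p'\|-(B+2)\varepsilon$. This proves the first inequality. Lemmas 7(2) and 1 give

$$\Lambda(\varepsilon)\le B\,\omega\bigl(2(B+3)\varepsilon\bigr)+(2B+5)\varepsilon\le(2B^2+8B+5)\,\omega(\varepsilon)\le8B^2\omega(\varepsilon).$$

The last assertion follows from Theorem 1. □

## 8 DISCUSSION AND CONCLUSIONS

When the target is unrestricted, one linear program recovers it on every recoverable missingness graph. No condition is placed on colluders or on the edges among indicators. The program needs no derivation specific to the graph, and it succeeds even where fitting the model is NP-hard or no differentiable formula exists.

The algorithm applies directly to samples. Let $\hat q$ be the empirical distribution of $m$ independent records. The manifest has at most $2^n|\mathfrak X_{\mathbf X}|$ cells. By the Cauchy–Schwarz and bounded differences inequalities, with probability at least $1-\alpha$,

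$$\|\hat q-q\|\le\sqrt{2^n|\mathfrak X_{\mathbf X}|/m}+\sqrt{2\log(1/\alpha)/m}.$$

Taking $\varepsilon$ at least this large yields a finite-sample confidence set for the target on every graph. On every recoverable graph, the radius of this set tends to zero as $m$ grows and $\varepsilon\to0$.

The results have four limitations. First, **LPID** computes the target to any desired accuracy, but it does not return a symbolic formula or decide in finite time whether a graph is recoverable. Second, it needs the bound $\delta$, and its cost is exponential in $d$, so the polynomial running time is for a fixed graph. Third, Definition 2 allows arbitrary state spaces and targets with zeros. A graph that is recoverable only for finite or strictly positive targets is not covered by the completeness claim, although by Lemma 1 and Theorem 1 no procedure is uniformly accurate on such a graph. Fourth, secret sharing need not preserve independences among the substantive variables. When such independences are assumed, **LPID** remains sound and can use everything **MID** recovers, but we have not proved it complete for that smaller model.
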